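# Multiset Canonical Correlation Analysis with Few Views: Complexity and Convergence Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiset canonical correlation analysis (MCCA) maximizes the sum of correlations between linear features of $m$ sets of variables, called views. Its NP-hardness proof uses an unbounded number of views, and its standard solver, the Horst algorithm, converges linearly in experiments. We ask how difficult the problem can be when $m\ge3$ is fixed and the dimension $n$ of the views grows. We show that $m$ views can encode any bounded system of real polynomial equations in $m-2$ variables, together with its singularities. If $r^{-1/\kappa}$ is the worst-case error of the Horst algorithm after $r$ iterations, we prove that $\kappa=\Omega(n^{m-2})$ and $\kappa=O(n^{m-1})$. General-purpose bounds on $\kappa$ are exponential in $mn$. The lower bound holds at a global maximum, from almost every nearby starting point. We also show that exact MCCA is W[1]-hard in the number of views.

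## 1 Introduction

Data often come in several views, such as the translations of a document or the brain scans of different subjects. MCCA looks for one linear feature in each view so that the features are, on average, as correlated as possible. In many applications there are only a few views, each of high dimension.

With two views the problem is a singular value decomposition. Rupnik, Skraba, Shawe-Taylor and Guettes [1] proved that the general problem is NP-hard. Their hard instances have one-dimensional views, so they can be solved by trying $2^m$ signs. In their experiments, random problems become easier as the dimension grows, and the Horst algorithm converges linearly. They note that its rate is unknown.

This suggests that MCCA with a fixed number of views might behave like an eigenvalue problem. Its degeneracy, its number of local maxima and the exponent of its running time would then be independent of the dimension or, in the last case, of $m$. We show that none of this holds. In the worst case, MCCA with $m$ views behaves like polynomial optimization in about $m$ variables, with the dimension of the views acting as the degree.

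The contributions are the following:

- We encode polynomial systems in $m-2$ variables as MCCA problems with $m$ views (Theorem 3.3).
- We show that exact MCCA is W[1]-hard in $m$. Under the exponential time hypothesis, the known running time $L^{O(m)}$ on inputs of length $L$ is optimal (Theorem 3.4).
- We give open sets of problems with $\Omega(n^{m-2})$ local maxima (Corollary 3.5).
- We prove that every run of the Horst algorithm converges with error $O(r^{-1/\kappa})$, where $\kappa=O(n^{m-1})$ (Corollary 4.5).
- We show that for fixed $m$ this bound on $\kappa$ is tight up to one factor of $n$. In particular, no rate $r^{-c}$ with $c>0$ holds for all three-view problems (Theorem 4.7).

Section 2 reviews related work. Section 3 states the problem and presents the encoding and the hardness result. Section 4 bounds the convergence rate from both sides. Section 5 discusses what remains open, and the Appendix collects the notation.

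## 2 Background

The sum of correlations criterion and its iterative solver go back to Horst [2]; see also Kettenring [3]. Chu and Watterson [4] counted the critical points and proved convergence for generic problems. Other convergent methods were given by Zhang and Liao [5] and, for a more general problem, by Won, Zhou and Lange [6].

Rates for such methods are usually derived from a Łojasiewicz inequality
$$\|\nabla f(x)\|\ge c\,|f(x)-f(x^*)|^{1-1/D}\qquad\text{near }x^*. \tag{Ł}$$
It gives linear convergence when $D=2$, and error $O(r^{-1/(D-2)})$ when $D>2$ [7]. On a single sphere, $D=2$ suffices for a quadratic form, and $D=4$ suffices when a linear term is added [10, 11]. Neither value depends on the dimension. For a product of spheres of total ambient dimension $N$, one can apply the general bound of D'Acunto and Kurdyka [8] to the cubic Lagrangian, which gives $D=3\cdot6^{N+m-1}$. Hu and Li [9] obtain rates of this kind for the higher-order power method. We know of no earlier upper bound for MCCA that is polynomial in the dimension, and of no lower bound that grows with the dimension for fixed $m$.

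Problems with few quadratic constraints are known to be special. Barvinok [12] and Grigoriev and Pasechnik [13] gave polynomial time algorithms for them, and Nie and Ranestad [14] computed their algebraic degree. Even so, an intersection of three real quadrics can have quadratically many components [15]. That result concerns unrestricted quadrics, whereas MCCA allows only sphere constraints and terms that couple different views.

We use three ideas from elsewhere. Reading Łojasiewicz exponents from a normalized blow-up is due to Lejeune-Jalabert and Teissier [16]. Bounding multiplicities on a blow-up by a degree count is the method of Ein and Lazarsfeld [17]. The chain $t_{j+1}=t_j^q$ is a classical source of large exponents; see Kollár [18].

## 3 Sum of correlations with a fixed number of views

Let $\mathcal X$ be a centered random vector with positive definite covariance matrix $C$. It is split into views $\mathcal X^{(1)},\dots,\mathcal X^{(m)}$ of total dimension $N$. The problem is
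$$\max_w\ \sum_{i<j}\operatorname{corr}\big(w^{(i)T}\mathcal X^{(i)},\,w^{(j)T}\mathcal X^{(j)}\big). \tag{SUMCOR}$$
As in [1], whitening each view turns it into
$$\max_{x\in\mathcal M}\ f(x)=x^TAx,\qquad \mathcal M=\{x\in\mathbb R^N:\ \|x^{(i)}\|=1\text{ for all }i\}. \tag{QCQP}$$
Here $f$ equals $m$ plus twice the sum of correlations. The matrix $A$ is positive definite with identity diagonal blocks. Every such matrix occurs, and we call it an *instance*. An instance is *weakly correlated* if $\|A-I\|\le1/(2\sqrt m)$.

### 3.1 Encoding polynomial systems

Put $k=m-2\ge1$ and number the views $0,\dots,k+1$. We first force views $1,\dots,k$ to be Möbius images of view $0$. A Möbius map multiplies all coordinates but one by a common variable factor, and this provides multiplication. We then use the last view to impose linear equations.

Let $x^{(0)},\dots,x^{(k)}$ be unit vectors in $\mathbb R^{n_0}$, where $n_0\ge k$, and let $\bar x$ be their concatenation. For $j=1,\dots,k$ define
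$$\omega_j=\frac{5+3x^{(0)}(j)}4\in\Big[\frac12,2\Big],\qquad v_j=x^{(0)}+\frac{3+x^{(0)}(j)}4\,e_j .$$
Set $h=5k/4$, and define a quadratic form and a linear form by
$$\beta(\bar x)=\sum_{j=1}^k\Big(x^{(j)T}x^{(0)}+\tfrac14x^{(j)}(j)\,x^{(0)}(j)\Big),\qquad \ell(\bar x)=\frac34\sum_{j=1}^k\big(x^{(j)}(j)-x^{(0)}(j)\big).$$

**Lemma 3.1.** *The vectors $v_j/\omega_j$ have unit length, and*
$$S(\bar x):=h-\beta(\bar x)-\ell(\bar x)=\sum_{j=1}^k\frac{\omega_j}2\Big\|x^{(j)}-\frac{v_j}{\omega_j}\Big\|^2 .$$

**Proof.** With $y=x^{(0)}(j)$ we have
$$\|v_j\|^2=1-y^2+\frac{(3+5y)^2}{16}=\frac{(5+3y)^2}{16}=\omega_j^2 .$$
The $j$-th term on the right is therefore $\omega_j-x^{(j)T}v_j$. These terms add up to $h-\beta-\ell$. ∎

An instance has no linear terms, and its quadratic terms within a view are constant on $\mathcal M$. One additional view overcomes both restrictions.

**Lemma 3.2.** *Let $R$ be any matrix with $(k+1)n_0$ columns. Add a view $x^{(k+1)}$ of dimension $(k+1)n_0$. There are a weakly correlated instance, a number $\theta$ and a positive definite matrix $Q$ such that, on $\mathcal M$,*
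$$\theta-f(x)\ \asymp\ S(\bar x)S(-\bar x)+\|R\bar x\|^2+\Big\|x^{(k+1)}-\frac{Q^{1/2}\bar x}{\|Q^{1/2}\bar x\|}\Big\|^2. \tag{1}$$
*If $R$ is rational, then $\theta$ and a covariance matrix that whitens to this instance can be chosen rational and computed in polynomial time.*

**Proof.** For $c>0$ define the symmetric matrix $Q$ by
$$\bar x^TQ\bar x=\ell^2-\|R\bar x\|^2-2c\beta+\frac{c^2+2ch}{k+1}\,\|\bar x\|^2 .$$
Choose $c$ large enough that $Q$ is positive definite, and write $\rho=\|Q^{1/2}\bar x\|$. On $\mathcal M$ we have $\|\bar x\|^2=k+1$, so
$$(c+h-\beta)^2-\rho^2=(h-\beta)^2-\ell^2+\|R\bar x\|^2=S(\bar x)S(-\bar x)+\|R\bar x\|^2 .$$
Also $h-\beta=\frac12\big(S(\bar x)+S(-\bar x)\big)\ge0$. The quadratic form $F(x)=\beta(\bar x)+x^{(k+1)T}Q^{1/2}\bar x$ therefore satisfies
$$c+h-F(x)=\frac{S(\bar x)S(-\bar x)+\|R\bar x\|^2}{c+h-\beta+\rho}+\frac\rho2\,\Big\|x^{(k+1)}-\frac{Q^{1/2}\bar x}\rho\Big\|^2 .$$
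Both $\rho$ and the denominator are continuous and positive on the compact set $\mathcal M$.

Every term of $F$ couples two different views. Hence $f(x)=\|x\|^2+\varepsilon F(x)$ is a weakly correlated instance for small $\varepsilon>0$, and (1) holds with $\theta=m+\varepsilon(c+h)$.

If $R$ is rational, then $c$ and $\varepsilon$ can be chosen rational, of polynomial bit length, from entrywise norm bounds. Using $Q^{1/2}x^{(k+1)}$ as the variable of the last view makes $F$ rational and changes the last diagonal block to $Q^{-1}$. This gives the covariance matrix. ∎

Let $\mathcal E\subset\mathbb N^k$ be a finite set of exponents that contains $e_1,\dots,e_k$ and is closed under decreasing a coordinate.

**Theorem 3.3.** *Let $P:\mathbb R^k\to\mathbb R^\nu$ be a polynomial map with exponents in $\mathcal E$, all of whose real zeros satisfy $\|t\|\le1/4$. There are a number $\theta$ and a weakly correlated instance with $k+2$ views, each of dimension at most $(k+1)(k+|\mathcal E|+1)$, with the following properties.*

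1. *We have $f\le\theta$ on $\mathcal M$. The points with $f=\theta$ are in four-to-one correspondence with the real zeros of $P$.*
2. *Near a point corresponding to a zero $t^*$, there are real analytic coordinates $(t,w)$ on $\mathcal M$ in which the point is $(t^*,0)$ and*
$$\theta-f\ \asymp\ \|P(t)\|^2+\|w\|^2 .$$
3. *If $P$ has rational coefficients, then $\theta$ and a rational covariance matrix for the instance can be computed from $P$ and $\mathcal E$ in polynomial time.*

**Proof.** Take $n_0=k+|\mathcal E|+1$ and write
$$x^{(j)}=(y^{(j)},z^{(j)},u^{(j)})\in\mathbb R^k\times\mathbb R^{\mathcal E}\times\mathbb R,\qquad j=0,\dots,k .$$
Put $\eta=1/(4|\mathcal E|)$ and $P(t)=\sum_\alpha P_\alpha t^\alpha$. Apply Lemma 3.2, letting $R\bar x$ list the residuals of the following homogeneous linear equations:
$$z^{(0)}(\alpha+e_j)=\tfrac54z^{(j)}(\alpha)-z^{(0)}(\alpha)\qquad\text{whenever }\alpha,\ \alpha+e_j\in\mathcal E, \tag{2}$$
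$$4z^{(0)}(0)-5z^{(1)}(0)=3\eta\,y^{(0)}(1),\qquad 9z^{(1)}(0)-16z^{(1)}(e_1)=15\eta\,y^{(1)}(1), \tag{3}$$
$$\sum_\alpha P_\alpha z^{(0)}(\alpha)=0. \tag{4}$$
Property 3 and the bound $f\le\theta$ follow from that lemma.

*Solving (2) and (3).* Suppose that $S(\bar x)=0$, so that $x^{(j)}=v_j/\omega_j$. Define
$$t_j=\frac5{4\omega_j}-1,\qquad\text{equivalently}\qquad y^{(0)}(j)=-\frac{5t_j}{3(1+t_j)} .$$
Since $z^{(j)}=z^{(0)}/\omega_j$, equation (2) reads $z^{(0)}(\alpha+e_j)=t_jz^{(0)}(\alpha)$. Its solutions are $z^{(0)}(\alpha)=\zeta\omega_1t^\alpha$ with $\zeta\in\mathbb R$, and then $z^{(1)}(\alpha)=\zeta t^\alpha$.

With $y=y^{(0)}(1)$ we have
$$4\omega_1-5=3y,\qquad 9-16t_1=15\,\frac{3+5y}{5+3y}=15\,y^{(1)}(1).$$
So (3) says that $(\zeta-\eta)y=0$ and $(\zeta-\eta)(3+5y)=0$, which forces $\zeta=\eta$. Thus, for given $y^{(0)}$, equations (2) and (3) form an affine system in $z^{(0)}$ with the unique solution
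$$z^{(0)}(\alpha)=\eta\,\omega_1t^\alpha. \tag{5}$$
At this solution, the residual of (4) is $\eta\omega_1P(t)$.

*Property 1.* By (1), we have $f(x)=\theta$ exactly when $R\bar x=0$, one of $S(\pm\bar x)$ vanishes, and the last view takes its prescribed value. If $S(\bar x)=0$, the calculation above produces a real zero of $P$.

Conversely, a zero $t$ determines $y^{(0)}$ and $z^{(0)}$, with $\|y^{(0)}\|\le5/9$ and $\|z^{(0)}\|\le1/2$. The sphere constraint leaves two nonzero choices for $u^{(0)}$, and each determines all the other views. At these two points
$$S(-\bar x)=2\ell(\bar x)=\frac92\sum_j\frac{1-y^{(0)}(j)^2}{5+3y^{(0)}(j)}>0 .$$
Their negatives are therefore two further points, and they account for the case $S(-\bar x)=0$.

*Property 2.* Since $f$ is even, it is enough to treat a maximizer $x^*$ with $S=0$. Near it, $S(-\bar x)\asymp1$ and $u^{(0)}\ne0$. As coordinates for view $0$ take $t$ and $w'(\alpha)=z^{(0)}(\alpha)-\eta\omega_1t^\alpha$. For the other views, take the differences
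$$x^{(j)}-v_j/\omega_j\quad(1\le j\le k),\qquad x^{(k+1)}-Q^{1/2}\bar x/\|Q^{1/2}\bar x\|,$$
project them onto the tangent spaces at $x^*$, and collect the results in $w''$. This is a triangular analytic change of coordinates. Each difference joins two unit vectors close to the corresponding block of $x^*$, so its length is comparable to that of its projection. Lemma 3.1 and (1) give
$$\theta-f\asymp\|w''\|^2+\|R\bar x\|^2 .$$

Setting $w''=0$ changes $R\bar x$ by $O(\|w''\|)$. When $w''=0$, the residuals of (2) and (3) equal $M(t)w'$ for a continuous matrix $M(t)$. This matrix is injective, because the solution (5) is unique. The residual of (4) is then $\eta\omega_1P(t)+O(\|w'\|)$. Applying the relation $\|a\|^2+\|b+O(\|a\|)\|^2\asymp\|a\|^2+\|b\|^2$ twice proves the claim with $w=(w',w'')$. ∎

### 3.2 W[1]-hardness

By *exact MCCA* we mean deciding whether the optimum of (SUMCOR) reaches a given rational threshold, for a rational positive definite $C$. With one slack variable, this is the solvability of $m+1$ quadratic equations. It can therefore be decided in time $L^{O(m)}$ on inputs of length $L$ [13].

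We use two facts about finding a $k$-clique in a graph with $v$ vertices. The problem is W[1]-hard in $k$ [19]. Under the exponential time hypothesis (ETH), it has no algorithm with running time $\varphi(k)v^{o(k)}$ for any computable $\varphi$ [20].

**Theorem 3.4.** *Exact MCCA is W[1]-hard in the number of views. Under ETH, it cannot be solved in time $\varphi(m)L^{o(m)}$ for any computable $\varphi$.*

**Proof.** Given a graph and $2\le k\le v$, represent vertex $a\in\{1,\dots,v\}$ by $\tau_a=a/(4kv)$. By interpolation, find a bivariate polynomial $G$, of degree less than $v$ in each variable, with $G(\tau_a,\tau_b)=0$ if $ab$ is an edge and $G(\tau_a,\tau_b)=1$ otherwise. In particular, $G(\tau_a,\tau_a)=1$. Let $P$ have the components
$$\prod_{a=1}^v(t_j-\tau_a)\quad(1\le j\le k),\qquad G(t_i,t_j)\quad(1\le i<j\le k).$$
Its real zeros are the ordered $k$-cliques, and they satisfy $\|t\|\le1/4$.

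Let $\mathcal E$ consist of the exponents with at most two nonzero entries, each at most $v$. Then $|\mathcal E|\le k^2(v+1)^2$, and the coefficients of $P$ have polynomial bit length. In polynomial time, Theorem 3.3 produces a problem with $k+2$ views. Its optimal sum of correlations reaches $(\theta-m)/2$ if and only if the graph has a $k$-clique. ∎

### 3.3 Local solutions

For $m\ge3$ and $n\ge3m^2$, put
$$q=\lfloor n/m^2\rfloor-1\ge2,\qquad \mathcal E_q=\{ae_j:\ 0\le a\le q,\ 1\le j\le k\}. \tag{6}$$
With these exponents, the views in Theorem 3.3 have dimension at most $(k+1)(kq+k+2)\le m^2(q+1)\le n$.

**Corollary 3.5.** *There is a nonempty open set of instances, with $m$ views of dimension at most $n$, that have at least $4q^{m-2}$ strict local maxima.*

**Proof.** Take $P_j(t)=\prod_{a=1}^q\big(t_j-a/(4kq)\big)$ for $j=1,\dots,k$. There are $q^k$ zeros, and $\|P(t)\|\asymp\|t-t^*\|$ near each of them. Theorem 3.3 gives $4q^k$ global maxima with negative definite Hessians. By the implicit function theorem, they persist as local maxima under small perturbations of $A$. ∎

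## 4 Convergence rate of the Horst algorithm

The algorithm repeats one step, which we write as $x\mapsto x_+$.

> **Algorithm 1 (Horst).** Given an instance $A$ and $x_0\in\mathcal M$, for $r=0,1,2,\dots$ set
> $$x_{r+1}^{(i)}=\frac{(Ax_r)^{(i)}}{\|(Ax_r)^{(i)}\|},\qquad i=1,\dots,m .$$

A *run* is an infinite sequence produced in this way, so no denominator in it vanishes. We assume $m\ge2$ and $N>m$, since $\mathcal M$ is finite when $N=m$.

### 4.1 Ascent estimates

The next two lemmas are standard (compare [4, 7]). We include their short proofs.

**Lemma 4.1.** *For each instance there are $c,C>0$ such that every step satisfies*
$$f(x_+)-f(x)\ge c\|x_+-x\|^2,\qquad \|\nabla f(x)\|\le C\|x_+-x\|.$$
*For a weakly correlated instance, the step is defined and analytic on all of $\mathcal M$, and $\|x_+-x\|\asymp\|\nabla f(x)\|$.*

**Proof.** Put $\delta=x_+-x$ and $\mu_i=\|(Ax)^{(i)}\|$. Since $(Ax)^{(i)}=\mu_ix_+^{(i)}$,
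$$f(x_+)-f(x)=\delta^TA\delta+\sum_i\mu_i\|\delta^{(i)}\|^2,\qquad \nabla f(x)^{(i)}=2\mu_i\big(I-x^{(i)}x^{(i)T}\big)\delta^{(i)} .$$
This gives both inequalities. In the weakly correlated case, $\|(Ax)^{(i)}-x^{(i)}\|\le1/2$. Hence $\mu_i\ge1/2$, and the angle between $x^{(i)}$ and $x_+^{(i)}$ is acute. The projection of $\delta^{(i)}$ above then has length at least $\|\delta^{(i)}\|/\sqrt2$. ∎

**Lemma 4.2.** *For a run, put $\epsilon_r=\lim_jf(x_j)-f(x_r)$. Suppose that $\|\nabla f(x_r)\|\ge c\,\epsilon_r^{1-1/D}$ for all large $r$, where $c>0$ and $D>2$. Then the run converges to a critical point $x^*$, and*
$$\|x_r-x^*\|=O\big(r^{-1/(D-2)}\big),\qquad \epsilon_r=O\big(r^{-D/(D-2)}\big).$$

**Proof.** If some $\epsilon_r$ vanishes, the run is constant from then on. Otherwise, Lemma 4.1 gives, for large $r$,
$$\epsilon_r-\epsilon_{r+1}\ge c_1\|x_{r+1}-x_r\|\,\epsilon_r^{1-1/D}\ge c_2\,\epsilon_r^{2-2/D}.$$
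By concavity, $\epsilon_r^{1/D}-\epsilon_{r+1}^{1/D}\ge(c_1/D)\|x_{r+1}-x_r\|$. Summing shows that the run converges and that $\|x_r-x^*\|=O(\epsilon_r^{1/D})$. The limit is critical by Lemma 4.1. With $a=1-2/D$, convexity gives $\epsilon_{r+1}^{-a}-\epsilon_r^{-a}\ge ac_2$. Hence $\epsilon_r=O(r^{-1/a})$. ∎

### 4.2 Upper bound

A run may converge to a saddle point or to a critical point that is not isolated, so we need (Ł) at every point. We first reduce it to counting the solutions of certain equations.

We use two standard properties of a normal complex space [21]. It is smooth outside a set of codimension two, and a meromorphic function on it with no pole along any hypersurface is holomorphic.

**Lemma 4.3.** *Let $g$ be holomorphic on a ball $B$ around $0\in\mathbb C^p$, with $g(0)=0$, and let $D$ be a positive integer. Consider the systems consisting of one equation $g(y)=\varepsilon$ and $p-1$ further equations, each of the form $y_l=c$ or $\partial_lg=c\,\partial_jg$, with arbitrary constants. If every such system has at most $D$ isolated solutions in $B$, then $|g|^{1-1/D}\le C\|\nabla g\|$ near $0$.*

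**Proof.** We may assume that $g\not\equiv0$ and $\nabla g(0)=0$. The function $g$ is constant on each irreducible component of $Z=\{\nabla g=0\}$. After shrinking $B$, it therefore vanishes on $Z$.

Let $Y$ be the normalization of the closure of
$$\{(y,[\nabla g(y)]):\ y\in B\setminus Z\}\subset B\times\mathbb P^{p-1}.$$
The map $Y\to B\times\mathbb P^{p-1}$ is finite. The projection $\pi:Y\to B$ is proper and surjective, and it is biholomorphic over $B\setminus Z$. We regard $g$ and its partial derivatives as functions on $Y$.

Let $[\xi]$ be the coordinates of $\mathbb P^{p-1}$, and consider a nonempty open set $Y_j=\{\xi_j\ne0\}$. On it,
$$\partial_lg=(\xi_l/\xi_j)\,u,\qquad\text{where }u=\partial_jg .$$
In particular, the zero set of $u$ in $Y_j$ is $\pi^{-1}(Z)\cap Y_j$. We claim that $g^{D-1}/u^D$ is holomorphic on $Y_j$.

Let $E$ be an irreducible component of $\{u=0\}$. At a general point of $E$, both $Y$ and $E$ are smooth. There $E$ has a local equation $z=0$ such that
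$$g=z^a,\qquad u=z^b\cdot(\text{nonvanishing function}),$$
with $a,b\ge1$. By the chain rule, $\partial g/\partial z$ is divisible by $u$. Hence $b\le a-1$.

A finite holomorphic map is an immersion at a general point. So we can choose $p-1$ of the functions $y_l$ and $\xi_l/\xi_j$ which, together with $z$, form local coordinates on $Y$. Fix these $p-1$ functions at their values at our point, and impose $g=\varepsilon$ for a small $\varepsilon\ne0$. The roots of $z^a=\varepsilon$ give $a$ isolated solutions, all outside $\pi^{-1}(Z)$. They project to $a$ distinct isolated solutions of one of the systems in the statement. Hence $a\le D$.

The order of $g^{D-1}/u^D$ along $E$ is therefore $a(D-1)-bD\ge D-a\ge0$. The claim follows by normality.

Finally, the preimage of a smaller closed ball is compact. It is covered by its compact subsets $\{|\xi_j|=\max_l|\xi_l|\}\subset Y_j$. On each of these, $|g|^{D-1}\le C|\partial_jg|^D$. ∎

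For MCCA, these systems can be written with only $m$ quadratic equations and $m-1$ Lagrange multipliers. We count their solutions with the two-group Bézout bound [22]. Consider a square polynomial system in two groups of $a$ and $b$ complex variables, whose $i$-th equation has degrees at most $(\alpha_i,\beta_i)$ in the two groups. Its number of isolated solutions is at most the coefficient of $X^aY^b$ in $\prod_i(\alpha_iX+\beta_iY)$.

**Theorem 4.4.** *For every symmetric matrix $A$ and every $x^*\in\mathcal M$, inequality (Ł) holds with*
$$D=2^m\binom{N-2}{m-1}.$$

**Proof.** Identify the tangent space at $x^*$ with $\mathbb R^p$, where $p=N-m$. For a tangent vector $y$ and $a\in\mathbb R^{m-1}$, set
$$x^{(i)}=(1+a_i)x^{*(i)}+y^{(i)}\quad(i<m),\qquad x^{(m)}=x^{*(m)}+y^{(m)} .$$
Put $\psi_i=x^{(i)T}x^{(i)}$. Near the origin, the equations $\psi_i=\psi_m$ have the solution
$$a_i(y)=\sqrt{1+y^{(m)T}y^{(m)}-y^{(i)T}y^{(i)}}-1 .$$
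With this choice of $a$, the map $y\mapsto x/\sqrt{\psi_m}$ is an analytic chart of $\mathcal M$. In this chart, $f-f(x^*)$ is
$$g(y)=\frac{x^TAx}{\psi_m}-f(x^*),$$
which extends holomorphically to a ball in $\mathbb C^p$.

Given $\varepsilon\in\mathbb C$, define
$$H(y,a)=x^TAx-\big(f(x^*)+\varepsilon\big)\psi_m,\qquad \mathcal L(y,a,\mu)=H-\sum_{i<m}\mu_i(\psi_i-\psi_m).$$
The equations $\partial_a\mathcal L=0$ determine $\mu_i=\partial_{a_i}H/(2+2a_i)$. We have $\mathcal L(y,a(y),\mu)=\psi_m\cdot(g(y)-\varepsilon)$ for every $\mu$. Differentiating shows that, with these multipliers, $\partial_y\mathcal L=\psi_m\nabla g$ at every point where $g=\varepsilon$.

Each isolated solution of a system in Lemma 4.3 thus lifts to an isolated solution of a polynomial system in $(y,a)\in\mathbb C^{N-1}$ and $\mu\in\mathbb C^{m-1}$. This system consists of:

- the $m$ equations $H=0$ and $\psi_i=\psi_m$, of degrees at most $(2,0)$;
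- the $m-1$ equations $\partial_a\mathcal L=0$, of degrees at most $(1,1)$;
- $p-1$ equations $y_l=c$ or $\partial_{y_l}\mathcal L=c\,\partial_{y_j}\mathcal L$, of degrees at most $(1,1)$.

The Bézout bound is the coefficient of $X^{N-1}Y^{m-1}$ in $(2X)^m(X+Y)^{N-2}$, which is $D$. Apply Lemma 4.3 and restrict to real $y$. ∎

**Corollary 4.5.** *With this $D$, every run of Algorithm 1 converges to a critical point $x^*$, and $\|x_r-x^*\|=O(r^{-1/(D-2)})$.*

**Proof.** Let $f_\infty=\lim f(x_r)$. Cover the compact set $\{f=f_\infty\}$ by finitely many neighborhoods on which Theorem 4.4 holds. The run eventually stays in their union, so Lemma 4.2 applies. ∎

### 4.3 Lower bound

A flat maximum does not by itself make a given run slow, since the run might approach it along steep directions. The next lemma shows that this almost never happens when there is a single flat direction.

**Lemma 4.6.** *Consider a weakly correlated instance. Suppose that, in analytic coordinates $(s,w)$ centered at $x^*$, with $s\in\mathbb R$,*
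$$f(x^*)-f\asymp s^d+\|w\|^2$$
*for an even integer $d\ge4$. Then for almost every $x_0$ in some neighborhood of $x^*$,*
$$\|x_r-x^*\|\asymp r^{-1/(d-2)},\qquad f(x^*)-f(x_r)\asymp r^{-d/(d-2)} .$$

**Proof.** *Normal form.* Put $\epsilon=f(x^*)-f$. Its Hessian in $w$ is positive definite at the origin. The Morse lemma with a parameter gives new analytic coordinates in which $\epsilon=\phi(s)+\|w\|^2$. Here $\phi(s)$ is the local minimum of $\epsilon$ over $w$, so $\phi(s)\asymp s^d$. After reparametrizing $s$, we may assume that
$$\epsilon=s^d+\|w\|^2 .$$

Let $\delta$ be the length of a step in these coordinates. By Lemma 4.1,
$$\delta\asymp|s|^{d-1}+\|w\|,\qquad \epsilon_+\le\epsilon-c\delta^2. \tag{7}$$
Hence a sufficiently small sublevel set $V=\{\epsilon<\epsilon^\circ\}$ in the chart is invariant. By (7), every run in $V$ converges to $x^*$. Inequality (Ł) holds on $V$ with $D=d$, so Lemma 4.2 gives both upper bounds.

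*A region of slow convergence.* By convexity, $s_+^d\ge s^d-d|s|^{d-1}\delta$. Together with (7), this gives
$$\|w_+\|^2\le\|w\|^2+d|s|^{d-1}\delta-c\delta^2\le\|w\|^2-\frac c2\delta^2+\frac{d^2}{2c}s^{2d-2}.$$
So there are $\gamma\in(0,1/2)$ and $K>0$, unaffected by shrinking $V$, with
$$\|w_+\|^2\le(1-2\gamma)\|w\|^2+\gamma Ks^{2d-2}. \tag{8}$$

Let $U$ be the part of $V$ where $\|w\|^2<Ks^{2d-2}$. On $U$,
$$\|w_+\|^2<(1-\gamma)Ks^{2d-2},\qquad |s_+|\ge|s|\big(1-C|s|^{d-2}\big).$$
If $V$ is small enough, these inequalities show that $U$ is invariant. They also give $|s_+|^{-(d-2)}\le|s|^{-(d-2)}+C'$ on $U$. Thus any run that enters $U$ has $|s_r|\ge c'r^{-1/(d-2)}$ for large $r$. This proves both lower bounds for such a run.

*The remaining starting points form a null set.* Call a run in $V$ exceptional if it never enters $U$. By (8), it satisfies $\|w_{r+1}\|^2\le(1-\gamma)\|w_r\|^2$. Since $Ks_r^{2d-2}\le\|w_r\|^2$, it converges geometrically.

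By (7) and (8), the derivative of the step at the origin has the form $(s,w)\mapsto(s+b^Tw,Jw)$, with $\|J\|<1$. Replacing $s$ by $\sigma=s+b^T(I-J)^{-1}w$ makes this derivative $\operatorname{diag}(1,J)$.

Suppose that two distinct exceptional runs start with the same $w$. Let $(\Delta\sigma_r,\Delta w_r)$ be their difference, and let $\rho_r$ be the larger of their distances from the origin. By the mean value theorem, each step multiplies the difference by a matrix $\operatorname{diag}(1,J)+O(\rho_r)$. For small $V$, induction gives
$$\|\Delta w_r\|\le|\Delta\sigma_r|,\qquad |\Delta\sigma_{r+1}|\ge(1-C\rho_r)|\Delta\sigma_r|,$$
with $C\rho_r\le1/2$. Since $\sum_r\rho_r<\infty$ and $\Delta\sigma_0\ne0$, the difference does not tend to zero. This is a contradiction.

Each line $w=\text{const}$ therefore contains at most one exceptional starting point. These points form a relatively closed subset of $V$, which has measure zero by Fubini's theorem. ∎

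We can now state the main result. Let $\kappa(m,n)$ be the infimum of all $\kappa>0$ such that every run, on every instance with $m$ views of dimension at most $n$, satisfies $\|x_r-\lim_jx_j\|=O(r^{-1/\kappa})$. The implied constant may depend on the run.

**Theorem 4.7.** *Let $m\ge3$ and $n\ge3m^2$, and put $d=2(\lfloor n/m^2\rfloor-1)^{m-2}$. Then*
$$d-2\ \le\ \kappa(m,n)\ \le\ 2^m\binom{mn-2}{m-1}-2 .$$
*The lower bound comes from an instance with exactly four global maximizers. From almost every starting point near any one of them, $x^*$, the run satisfies $\|x_r-x^*\|\asymp r^{-1/(d-2)}$.*

**Proof.** The upper bound is Corollary 4.5. For the lower bound, take $q$ and $\mathcal E_q$ from (6), so that $d=2q^k$. Apply Theorem 3.3 to
$$P(t)=\big(t_2-t_1^q,\ \dots,\ t_k-t_{k-1}^q,\ t_k^q\big).$$
Its only zero is the origin, so there are four global maximizers. Use $s=t_1$ and $w^\circ=(P_1,\dots,P_{k-1})$ as coordinates in place of $t$. Then $P_k=s^{q^k}+O(\|w^\circ\|)$, and therefore
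$$\theta-f\asymp s^d+\|w^\circ\|^2+\|w\|^2 .$$
Lemma 4.6 completes the proof. ∎

**Remark.** For $m=3$ and any $q\ge2$, the construction has views of dimensions $q+3$, $q+3$ and $2q+6$. The error in the canonical vectors has order $r^{-1/(2q-2)}$, while the error in the objective has order $r^{-q/(q-1)}$. A nearly optimal sum of correlations can thus come with inaccurate canonical vectors.

## 5 Discussion

Fixing the number of views makes the degeneracy of MCCA polynomial in the dimension, but does not make it bounded. Each view beyond the second can carry one variable of a polynomial system. This one construction gives the hardness result, the many local maxima and the slow convergence of the Horst algorithm. The slow instances have a singular Hessian at the optimum, so they are consistent with the linear convergence that [1] observed on random instances.

Two questions remain. First, our bounds on $\kappa(m,n)$ differ by a factor of order $n$ for fixed $m$, and we have not closed this gap. The quadratic number of components found in [15] suggests that the upper bound may be the right one for three views. Second, Theorem 3.4 concerns the exact optimum. It does not determine how the running time must depend on $m$ when an inverse polynomial error is allowed.

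## References

1. J. Rupnik, P. Skraba, J. Shawe-Taylor, S. Guettes. A comparison of relaxations of multiset cannonical correlation analysis and applications. arXiv:1302.0974, 2013.
2. P. Horst. Relations among $m$ sets of measures. *Psychometrika* 26, 1961.
3. J. R. Kettenring. Canonical analysis of several sets of variables. *Biometrika* 58, 1971.
4. M. T. Chu, J. L. Watterson. On a multivariate eigenvalue problem, part I: Algebraic theory and a power method. *SIAM J. Sci. Comput.* 14, 1993.
5. L.-H. Zhang, L.-Z. Liao. An alternating variable method for the maximal correlation problem. *J. Global Optim.* 54, 2012.
6. J.-H. Won, H. Zhou, K. Lange. Orthogonal trace-sum maximization: Applications, local algorithms, and global optimality. arXiv:1811.03521.
7. H. Attouch, J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.
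8. D. D'Acunto, K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.* 87, 2005.
9. S. Hu, G. Li. Convergence rate analysis for the higher order power method in best rank one approximations of tensors. *Numer. Math.* 140, 2018.
10. B. Gao, X. Liu, X. Chen, Y. Yuan. On the Łojasiewicz exponent of the quadratic sphere constrained optimization problem. arXiv preprint, 2016.
11. R. Jiang, X. Li. Hölderian error bounds and Kurdyka–Łojasiewicz inequality for the trust region subproblem. *Math. Oper. Res.* 47, 2022.
12. A. Barvinok. Feasibility testing for systems of real quadratic equations. *Discrete Comput. Geom.* 10, 1993.
13. D. Grigoriev, D. Pasechnik. Polynomial-time computing over quadratic maps I: Sampling in real algebraic sets. *Comput. Complexity* 14, 2005.
14. J. Nie, K. Ranestad. Algebraic degree of polynomial optimization. *SIAM J. Optim.* 20, 2009.
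15. A. Degtyarev, I. Itenberg, V. Kharlamov. On the number of components of a complete intersection of real quadrics. In *Perspectives in Analysis, Geometry, and Topology*, Birkhäuser, 2012.
16. M. Lejeune-Jalabert, B. Teissier. Clôture intégrale des idéaux et équisingularité. *Ann. Fac. Sci. Toulouse Math.* 17, 2008.
17. L. Ein, R. Lazarsfeld. A geometric effective Nullstellensatz. *Invent. Math.* 137, 1999.
18. J. Kollár. An effective Łojasiewicz inequality for real polynomials. *Period. Math. Hungar.* 38, 1999.
19. R. Downey, M. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoret. Comput. Sci.* 141, 1995.
20. J. Chen, X. Huang, I. Kanj, G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. System Sci.* 72, 2006.
21. H. Grauert, R. Remmert. *Coherent Analytic Sheaves*. Springer, 1984.
22. A. Morgan, A. Sommese. A homotopy for solving general polynomial systems that respects $m$-homogeneous structures. *Appl. Math. Comput.* 24, 1987.

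## Appendix A: Notation

- $x^{(i)}$ is the block of $x$ belonging to view $i$, $x(j)$ is the $j$-th entry of $x$, and $x_r$ is the $r$-th iterate.
- $e_j$ is the $j$-th standard basis vector.
- $\mathbb N=\{0,1,2,\dots\}$, and $t^\alpha=\prod_jt_j^{\alpha_j}$ for $\alpha\in\mathbb N^k$.
- $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. The transpose $x^T$ never includes complex conjugation.
- $\nabla f$ is the gradient along $\mathcal M$. For a function $g$ on $\mathbb C^p$, $\nabla g$ is its vector of partial derivatives.
- $a\asymp b$ means that $cb\le a\le Cb$ for positive constants $c$ and $C$. These may depend on the instance and, in statements about a run, on its starting point.
- Constants in $O(n^{m-1})$ and $\Omega(n^{m-2})$ depend only on $m$.
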